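# Multi-Agent Reinforcement Learning with Lost Rewards: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what share of their rewards agents can lose and still learn a coarse correlated equilibrium (CCE) efficiently. Rewards travel over links, and link $g$ may delay or drop a fraction $\rho_g$ of them according to an arbitrary fixed schedule. The answer changes sharply when $\sigma=\sum_g\rho_g$ crosses one. For $\sigma<1$, a variant of V-learning with one public bit per visit has CCE-gap $\tilde{\mathcal O}\big(\sqrt{H^5SA/((1-\sigma)^HK)}\big)$ after $K$ episodes, where $H$ is the horizon and $S,A$ count states and actions. The exponent $H$ of $1-\sigma$ is optimal. Polynomially many episodes also suffice without communication, for every fixed horizon. For $\sigma>1$, even a central learner has CCE-gap $\Omega(1/\log^3K)$ on one-step games with $\mathrm{polylog}(K)$ agents and actions.

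**Keywords:** Reward Delays, Lost Feedback, Markov Games, Curse of Multiagents

## 1 Introduction

In networked applications of multi-agent reinforcement learning (MARL), rewards reach the agents over links that sometimes fail. A link is usually rated by the fraction of time it is down, so the number of missing rewards grows linearly with the length of training. Different links also fail at different times.

With reliable feedback, V-learning finds a CCE of a general-sum Markov game from a number of episodes that is polynomial in the individual action counts (Jin et al., 2021; Song et al., 2022). It therefore avoids the *curse of multiagents*, the exponential cost of exploring joint actions. Zhang, Zhang, Gu and Li (2022) extended V-learning to delays that differ across agents and may be infinite. Their guarantee allows $C$ outstanding rewards and needs $K\ge C^6$ episodes, so it covers at most $K^{1/6}$ losses per agent, step and state. Their own experiment drops about half of one agent's rewards at the initial state, far outside this range.

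Other work does not cover such losses under arbitrary schedules. Yang et al. (2023) allow a constant loss rate, but their delays are i.i.d. and common to all agents. Esposito et al. (2026) allow arbitrary delays in smooth games, with a gap proportional to the fraction of outstanding feedback. We therefore ask: *which loss rates are compatible with efficient equilibrium learning?*

**Our Contributions.** Let $\sigma$ be the sum of the loss rates of the links, and let $\gamma=1-\sigma$.

- If $\sigma<1$, the rate $K^{-1/2}$ survives, and the losses multiply the number of episodes by $\gamma^{-H}$ (Theorem 1). The agents share one bit per visit.
- Without that bit, $(\mathrm{poly}/\gamma)^H$ episodes suffice, given a shared random seed (Theorem 2). So at any fixed horizon, communication does not move the threshold.
- For *every* vector of rates with $\sigma>1$, no learner has polynomial sample complexity, even when $H=S=1$ (Theorem 3).
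- The exponent $H$ of $1/\gamma$ cannot be lowered (Theorem 4).

For example, suppose two agents have faulty links and all others receive every reward at once. If the two lose up to 49% of their rewards each, one-step games are learnable at the usual rate. At 51% each, the curse of multiagents returns. A single agent that loses 99% costs only a constant factor.

Further related work and all proofs are in the appendices.

## 2 Problem Setup & Preliminary

### 2.1 Markov Games with Lost Rewards

We use the model of Zhang et al. (2022). There are $M$ agents, $H$ steps, $S$ states and a fixed initial state $s_1$. Agent $m$ has action set $\mathcal A_m$ of size at most $A$, where $A\ge2$, and deterministic rewards $r_{m,h}(s,\boldsymbol a)\in[0,1]$. All agents see the states immediately.

The *schedule* consists of delays $d^n_{m,h}(s)\in\{0,1,\dots,\infty\}$, fixed in advance. If the $n$-th visit of $(h,s)$ occurs in episode $k$, agent $m$ receives its reward at the end of episode $k+d^n_{m,h}(s)$.

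**Links and late visits:** The agents are partitioned into groups, called *links*. One agent per link is a special case. Fix an integer tolerance $d\ge0$. A visit is *late on link $g$* if its delay exceeds $d$ for some agent of $g$.

**Assumption 1.** For every link $g$ and all $h,s,n$, at most $\rho_gn+C_g$ of the first $n$ visits of $(h,s)$ are late on $g$.

We write $\sigma=\sum_g\rho_g$, $\gamma=1-\sigma$ and $C=\sum_gC_g$. The abstract treats $d$ and $C$ as constants.

**Complete visits:** A visit is *complete* if it is late on no link. By Assumption 1,

$$\#\{\text{complete visits among the first }n\text{ visits of }(h,s)\}\ \ge\ \gamma n-C. \tag{1}$$

Our upper bounds use only (1).

### 2.2 Learning Objective

A joint policy $\pi$ may depend on a shared random seed and on all earlier states and joint actions of the episode. Let $V^\pi_{m,h}(s)$ be the value of agent $m$. Let $V^{\dagger,\pi}_{m,h}(s)$ be its best value when it switches to a policy independent of the seed and the others keep $\pi_{-m}$.

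**Definition 1.** The CCE-gap of $\pi$ is $\max_m\big(V^{\dagger,\pi}_{m,1}-V^{\pi}_{m,1}\big)(s_1)$. If it is at most $\epsilon$, then $\pi$ is an $\epsilon$-CCE.

Our lower bounds hold for *central learners*. Such a learner knows the schedule, chooses all actions, sees every reward when it arrives, and has unlimited computation.

## 3 Loss-Tolerant V-Learning

### 3.1 The Training Algorithm

The algorithm learns from complete visits only. For each visit, the agents are told one bit, at least $d$ episodes afterwards: whether that visit was complete. They need not know $\gamma$ or $C$.

Let $B=A+d$ and $\iota=\ln(5MHSAK/\delta)$, and set

$$N_1=HB,\qquad N_{j+1}=N_j+\lfloor N_j/H\rfloor,\qquad \eta_j=\sqrt{\frac{\iota}{BN_j}},\qquad \beta_j=9H\sqrt{\frac{B\iota}{N_j}}.$$

Each pair $(h,s)$ has a *record*. It consists of a private value $\overline V_{m,h}(s)$ for each agent, a public *score* $w_h(s)$, and a set of episodes $\mathcal E_h(s)$. Their initial values are $H-h+1$, $1$ and $\emptyset$. At step $H+1$, values and scores are zero. A superscript $k$ on a record refers to the start of episode $k$.

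> **Algorithm 1: Training for agent $m$ at $(h,s)$.** Start in stage $j=1$ with $\hat L\equiv0$. At the $n$-th visit, in episode $k$:
>
> 1. **Sampling.** Draw $a^k_{m,h}$ from $p^k_{m,h}\propto\exp(-\eta_j\hat L)$.
> 2. **Learning.** At the end of the episode, consider visit $n-d$. If it belongs to the current stage and is complete, *use* it as follows. With $i$ its episode and $a=a^i_{m,h}$, add $l^i/(p^i_{m,h}(a)+\eta_j)$ to $\hat L(a)$, where
> $$l^i=1-\big(r^i_{m,h}+\overline V^i_{m,h+1}(s^i_{h+1})\big)/H.$$
> 3. **Recording.** If $N_j$ visits have now been used in this stage, let $\mathcal E$ be their episodes and compute
> $$\hat V=\min\Big\{H-h+1,\ \beta_j+\frac H{N_j}\sum_{i\in\mathcal E}(1-l^i)\Big\},\qquad \hat w_j=\frac B{N_j}+\frac1{N_j}\sum_{i\in\mathcal E}w^i_{h+1}(s^i_{h+1}).$$
> Replace the record by $(\hat V,\hat w_j,\mathcal E)$ if $\hat w_j<w_h(s)$. In either case, reset $\hat L$ and begin stage $j+1$ with the next visit.

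**Discussion: the role of the score.** Scores depend only on states and public bits, so all agents keep or discard the same stages. A stage whose successors were poorly explored may finish just before a long outage. Keeping the best score prevents such a stage from displacing a better one for the whole outage.

### 3.2 Execution of the Output Policy

Define $\pi^k_h$, a policy for steps $h,\dots,H$, recursively. At state $s$, if $\mathcal E^k_h(s)$ is empty, the agents play uniformly until the episode ends. Otherwise they draw a shared uniform $i\in\mathcal E^k_h(s)$, each agent $m$ plays independently from $p^i_{m,h}$, and they continue with $\pi^i_{h+1}$. The output is $\pi=\pi_1^{K+1}$.

## 4 Performance Guarantee and Proof Sketch

**Theorem 1.** *Under Assumption 1 with $\sigma<1$, for any $K\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\text{CCE-gap}(\pi)\le17H^2\sqrt{\frac{S\iota\,\big(11H(A+d)\iota+C\big)}{(1-\sigma)^H\,K}}.$$

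A total loss rate of $1/(2H)$ thus changes the bound by only a constant factor. If no visit is late, the public bit is unnecessary, and the factor $H^3$ in the worst-case bound of Zhang et al. (2022) improves to $H^{5/2}$.

### 4.1 Proof Sketch of Theorem 1

**STEP 1: Bound the regret in a stage.** The used visits form a bandit problem with delays at most $d$. Its average regret, scaled by $H$, is at most $\beta_j$.

**STEP 2: Scores control the gap.** The recorded values are optimistic, and they exceed the true values by $\mathcal O(H\sqrt{H\iota w})$.

**STEP 3: Sum the scores.** Scores never increase. By (1), complete visits therefore carry a $\gamma$ fraction of the total score, up to an additive $C$. This total is charged to the next step, losing a factor $(1+1/H)/\gamma$ each time.

## 5 Extension to Learning without Communication

### 5.1 The Replay Scheme

Without the public bit, an agent cannot tell whether the others have kept up. We let the agents keep replaying *all* iterations of a $T$-iteration Hedge run, in random order. Once the first $t-1$ iterations are correct, the next good stretch of feedback corrects iteration $t$. Random rounding makes repeated estimates identical, so correct iterations stay correct.

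Given $\epsilon,\delta\in(0,1)$, put $T=\lceil8H^4\ln A/\epsilon^2\rceil$. A *label* is a triple $(t,m,a)$ with $t\in[T]$ and $a\in\mathcal A_m$. Let $Q\le TMA$ be the number of labels, and set

$$\Delta=\frac{\epsilon}{4H},\qquad \tau=\frac{\delta\Delta}{8HSQ},\qquad b=\Big\lceil\frac{H^2\lambda}{\tau^2}\Big\rceil,\qquad E=d+4Qb,$$

$$n_{H+1}=0,\qquad n_h=\Big\lceil\frac{E(T+Sn_{h+1})+C}{\gamma}\Big\rceil,\qquad K=n_1.$$

Here $\lambda$ is the least positive integer with $\lambda\ge\ln(8HSQK/\delta)$. A pair $(h,s)$ is *closed* in an episode if it has had at least $n_h$ visits in earlier episodes. Otherwise it is *open*.

For each pair and label, draw an independent uniform offset $\xi\in[0,\Delta)$. To *round* $x\ge0$, take the largest point of $\xi+\Delta\mathbb Z$ not above $x$, and replace it by $0$ if it is negative.

At each pair, agent $m$ holds a table $q_m(t,a)$, initially zero. With $\eta=\sqrt{8\ln A/T}/H$, the table defines

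$$p_m^t\propto\exp\Big(\eta\sum_{t'<t}q_m(t',\cdot)\Big),\qquad V_{m,h}(s)=\frac1T\sum_{t=1}^T\langle p^t_m,q_m(t,\cdot)\rangle. \tag{2}$$

> **Algorithm 2: Replay.** At closed pairs, tables are frozen and play is arbitrary. At the $n$-th visit of an open pair:
>
> 1. Read a uniform label $(t,m,a)$ from the shared seed. Agent $m$ plays $a$, and every other agent $m'$ draws from $p^t_{m'}$.
> 2. At the end of the episode, if $n>d$, let $(t,m,a)$ be the label of visit $n-d$. If its delay for agent $m$ was at most $d$, that agent appends the visit to its current *batch* for this label.
> 3. A batch ends when it has $b$ visits. It is *accepted* if each of them led to a next state $s'$ that was closed at the time. In that case, overwrite $q_m(t,a)$ by the rounded batch mean of $r_{m,h}+V_{m,h+1}(s')$.
>
> **Output.** At each step, draw a fresh shared uniform $t\in[T]$ and play $\prod_mp^t_m$ from the tables of the current pair.

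### 5.2 Performance Guarantee for Replay

**Theorem 2.** *Under Assumption 1 with $\sigma<1$, Algorithm 2 outputs an $\epsilon$-CCE with probability at least $1-\delta$. It uses $K\le(1+C)(P/\gamma)^H$ episodes, where $P$ is a fixed polynomial in $M,A,S,H,d,1/\epsilon,1/\delta,\ln(1/\gamma)$ and $\ln(1+C)$.*

## 6 Lower Bounds

### 6.1 Above the Threshold

**Theorem 3.** *Fix $\rho_1,\dots,\rho_L\in(0,1)$ with $\sigma>1$. Let link $g\in[L]$ serve agent $g$ alone, and let all other agents have zero delay. There is a schedule satisfying Assumption 1 with $d=0$ and $C_g=1$ for which the following holds. For every $K\ge2$ and every central learner using $K$ episodes, some game with $H=S=1$, $M=\mathcal O(\log^3K)$ and $A=\mathcal O(\log^4K)$ gives*

$$\text{CCE-gap}(\pi)=\Omega(1/\log^3K)$$

*with probability at least $3/4$. The constants depend only on $L$ and $\sigma$.*

In particular, no sample bound polynomial in $M$, $A$ and $1/\epsilon$ is possible. Exponentially many episodes do suffice: under uniform play, a central learner sees the entire reward table after $\tilde{\mathcal O}(A^M/(1-\max_g\rho_g))$ episodes.

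The idea is that for $\sigma>1$, the links can fail in turns of geometrically growing length. Then $\mathcal O(\log K)$ outages cover all of training. We build a game with one secret per outage, in which the secrets must be found in order.

### 6.2 The Horizon Exponent

**Theorem 4.** *There is an absolute constant $c$ with the following property. Let $H\ge1$, $\gamma\in(0,1)$ and $P=(2H\ln(e/\gamma))^c$. Let all agents share one link, with rate $1-\gamma$, $C=1$ and $d=0$. For every central learner using $1\le K\le(\gamma P)^{-H}$ episodes, some admissible schedule and some game with $M,S,A\le P$ give $\text{CCE-gap}(\pi)\ge1/P$ with probability at least $3/4$.*

For fixed $H$ and $\gamma\to0$, games of polylogarithmic size thus need $\gamma^{-H+o(1)}$ episodes, matching Theorems 1 and 2. In contrast, i.i.d. losses on a shared link cost only a fixed power of $1/\gamma$ (Yang et al., 2023).

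## 7 Conclusion

At every fixed horizon, equilibrium learning under worst-case losses is polynomial when the loss rates sum to less than one, and superpolynomial when they sum to more. Below the threshold, the cost diverges as $(1-\sigma)^{-H}$.

Several cases are not settled here. We do not treat $\sigma=1$. Theorem 4 uses a shared link and small $\gamma$, so it does not determine the horizon dependence for constant $\gamma$ or for one agent per link. We also do not know whether the factor $P^H$ in Theorem 2 is necessary.

## Appendix A Related Work

**Missing feedback in games.** Zhou et al. (2018) and Liu et al. (2022) study random losses in structured continuous games. For player-dependent delays, Esposito et al. (2026) let the players announce which rounds they have received. Our public bit serves the same purpose.

**Algorithmic ingredients.** The output policy of Section 3 follows Jin et al. (2021), and the stages follow Mao et al. (2022). Lemma 1 is a fixed-step version of the delayed bandit analysis of György and Joulani (2021), also used by Zhang et al. (2022), with the estimator of Neu (2015). We add the public score, the rule of keeping the best record, and the resulting analysis of losses. Replay combines asynchronous fixed-point iteration (Bertsekas and Tsitsiklis, 1989), random rounding (Impagliazzo et al., 2022) and known states (Kearns and Singh, 2002).

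**Lower bounds for limited adaptivity.** Revealing secrets one at a time is a standard device in parallel optimization (Nemirovski, 1994; Balkanski and Singer, 2018), and Lemma 5 is of this type. The new difficulty in Theorem 3 is that, in every episode, all agents but one receive immediate feedback.

## Appendix B Performance Guarantee for Loss-Tolerant V-Learning

### B.1 Step One: Regret in a Stage

Consider $N$ rounds with a filtration $(\mathcal F_t)$ and deterministic indices $\max\{0,t-1-d\}\le e(t)\le t-1$. Given $\mathcal F_{t-1}$, the action $a_t$ is drawn from $p_t$. The action and its loss $l_t\in[0,1]$ are $\mathcal F_t$-measurable. Define

$$\bar l_t(a)=\mathbb E[l_t\mid\mathcal F_{t-1},a_t=a],\qquad \hat l_t(a)=\frac{l_t\,\mathbb I\{a_t=a\}}{p_t(a)+\eta},\qquad p_t\propto\exp\Big(-\eta\sum_{i\le e(t)}\hat l_i\Big).$$

**Lemma 1.** *If $\eta=\sqrt{\iota/(BN)}$, then with probability at least $1-(A+3)e^{-\iota}$,*
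$$\sum_tl_t-\min_a\sum_t\bar l_t(a)\le9\sqrt{BN\iota}.$$

*Proof.* We may assume $B\iota\le N$. If $X\in[0,u]$, then $\mathbb Ee^{X/u}\le e^{2\mathbb EX/u}$. Hence any adapted sequence $X_t\in[0,u]$ satisfies, with probability at least $1-e^{-\iota}$,

$$\sum_tX_t\le2\sum_t\mathbb E[X_t\mid\mathcal F_{t-1}]+u\iota. \tag{3}$$

The inequality $x/(1+x)\le\ln(1+x)$ gives $e^{\eta\hat l_t(a)}\le1+\eta l_t\mathbb I\{a_t=a\}/p_t(a)$. The right side has conditional mean at most $e^{\eta\bar l_t(a)}$. So with probability at least $1-Ae^{-\iota}$,

$$\sum_t\hat l_t(a)\le\sum_t\bar l_t(a)+\iota/\eta\quad\text{for all }a. \tag{4}$$

Let $\tilde p_t\propto\exp(-\eta\sum_{i\le t}\hat l_i)$, with normalizer $\Phi_t$. Jensen's inequality gives $\ln(\Phi_{t-1}/\Phi_t)\ge\eta\langle\tilde p_t,\hat l_t\rangle$. Summing,

$$\sum_t\langle\tilde p_t,\hat l_t\rangle\le\min_a\sum_t\hat l_t(a)+\ln A/\eta.$$

The normalizers do not increase, so $\tilde p_t(a)\ge p_t(a)\big(1-\eta\sum_{e(t)<i\le t}\hat l_i(a)\big)$. Also $l_t=\langle p_t,\hat l_t\rangle+\eta\hat l_t(a_t)$ and $p_t(a_t)\hat l_t(a_t)\le1$. Together with (4), these facts bound the regret by

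$$\frac{2\iota}\eta+2\sum_t\eta\hat l_t(a_t)+\sum_tX_t,\qquad X_t=\eta\sum_{e(t)<i<t}\hat l_i(a_t)\in[0,d].$$

By (3), $\sum_t\eta\hat l_t(a_t)\le2\eta AN+\iota$. By (3) again, $\sum_tX_t\le2\sum_iX'_i+d\iota$, where

$$X_i'=\eta\sum_{t:\,e(t)<i<t}\langle p_t,\hat l_i\rangle\in[0,d].$$

Every $p_t$ in this sum is $\mathcal F_{i-1}$-measurable, so $\mathbb E[X_i'\mid\mathcal F_{i-1}]\le\eta d$. A third use of (3) gives $\sum_iX'_i\le2\eta dN+d\iota$. The regret is therefore at most $2\iota/\eta+4\eta BN+3B\iota\le9\sqrt{BN\iota}$. ∎

### B.2 Step Two: Scores Control the Gap

**Lemma 2.** *With probability at least $1-\delta$, for all $m,h,s$ and $k\le K+1$,*

$$V^{\dagger,\pi^k_h}_{m,h}(s)\le\overline V^k_{m,h}(s)\le V^{\pi^k_h}_{m,h}(s)+10H\sqrt{\iota\,(H-h+1)\,w^k_h(s)}.$$

*Proof.* The schedule alone determines which visit numbers are used in each stage. When the $t$-th used visit of a stage occurs, the first $t-1-d$ have been processed. So Lemma 1 applies, with $\mathcal F_{t-1}$ the full history just before the actions of the $t$-th used visit. Unfinished stages are padded with zero losses.

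The policy $\pi^i_{h+1}$ is determined before episode $i$. By Azuma–Hoeffding, the stage average of $r^i_{m,h}+V^{\pi^i_{h+1}}_{m,h+1}(s^i_{h+1})$ exceeds the average of its conditional means by at most $H\sqrt{\iota/N_j}$, except with probability $e^{-\iota}$. Over all agents, pairs and stages, the total failure probability is at most $MHSK(A+4)e^{-\iota}\le\delta$.

Now induct downward on $h$. Both inequalities are immediate at step $H+1$ and for initial records. Suppose the record came from stage $j$, with episodes $\mathcal E$.

A deviator's action at step $h$ is independent of the shared draw $i\in\mathcal E$, and revealing $i$ afterwards can only help it. Thus

$$V^{\dagger,\pi^k_h}_{m,h}(s)\le\max_a\frac1{N_j}\sum_{i\in\mathcal E}\mathbb E_{a\times p^i_{-m,h}}\big[r_{m,h}+\overline V^i_{m,h+1}(s')\big]\le\frac H{N_j}\sum_{i\in\mathcal E}(1-l^i)+\beta_j,$$

by the induction hypothesis and Lemma 1. The left side is also at most $H-h+1$. This proves the first inequality.

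The average of the conditional means in the Azuma bound is exactly $V^{\pi^k_h}_{m,h}(s)$. Hence

$$\begin{aligned}\big(\overline V^k_{m,h}-V^{\pi^k_h}_{m,h}\big)(s)&\le\beta_j+H\sqrt{\iota/N_j}+\frac1{N_j}\sum_{i\in\mathcal E}\big(\overline V^i_{m,h+1}-V^{\pi^i_{h+1}}_{m,h+1}\big)(s^i_{h+1})\\&\le10H\sqrt\iota\,\Big(\sqrt{B/N_j}+\sqrt{H-h}\,\sqrt{\hat w_j-B/N_j}\Big)\\&\le10H\sqrt{\iota(H-h+1)\hat w_j}.\end{aligned}$$

The second line uses induction and Jensen's inequality, and the third uses Cauchy–Schwarz. ∎

### B.3 Step Three: Proof of Theorem 1

**Lemma 3.** *Let $W_h=\sum_{k=1}^Kw^k_h(s^k_h)$. On every run,*
$$\gamma W_h\le S(C+11HB\iota)+(1+1/H)W_{h+1}.$$

*Proof.* Fix $(h,s)$. Let $w^{(n)}$ be its score at its $n$-th visit, and set $w^{(n)}=0$ beyond the last visit. Let $\chi_n$ indicate that visit $n$ is complete. The sequence $w^{(n)}$ is nonincreasing and at most $1$, so (1) gives

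$$\sum_n\chi_nw^{(n)}=\sum_n\big(w^{(n)}-w^{(n+1)}\big)\sum_{i\le n}\chi_i\ \ge\ \gamma\sum_nw^{(n)}-C. \tag{5}$$

Let $J$ be the number of finished stages. Since $N_{j+1}\ge(1+\frac1{2H})N_j$, we have $J\le1+3H\ln K\le3H\iota$. Stage $j$ contains at most $N_j+d$ complete visits. During stage $j+1$, the score is at most $\min\{1,\hat w_j\}$. Therefore

$$\begin{aligned}\sum_n\chi_nw^{(n)}&\le N_1+(J+1)d+\Big(1+\frac1H\Big)\sum_{j\le J}N_j\hat w_j\\&\le HB+(J+1)d+2JB+\Big(1+\frac1H\Big)\sum_{k:\,s^k_h=s}w^k_{h+1}(s^k_{h+1}).\end{aligned}$$

The first three terms total at most $11HB\iota$. Combine this with (5) and sum over $s$. ∎

Since $W_{H+1}=0$, iterating Lemma 3 gives $W_1\le eH\gamma^{-H}S(C+11HB\iota)$. Monotonicity gives $w_1^{K+1}(s_1)\le W_1/K$. Theorem 1 follows from Lemma 2, as $10\sqrt e<17$. ∎

## Appendix C Performance Guarantee for Replay

The recursion for $n_h$ gives $K\le(1+C)(3ETS/\gamma)^H$, and $E$ grows linearly in $\lambda$. So $\lambda$ exists and is polynomially bounded in the parameters listed in Theorem 2. This proves the bound on $K$. For correctness, let $\kappa=\epsilon/(4H^2)$.

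### C.1 Step One: The Ideal Tables

Define ideal tables $q^*$ at all pairs, in decreasing order of $h$ and increasing order of $t$. Let $p^*$ and $V^*$ be obtained from them by (2), and put

$$x^*_m(t,a)=\mathbb E_{a\times p^{*t}_{-m}}\big[r_{m,h}+V^*_{m,h+1}(s')\big],\qquad q^*_m(t,a)=\text{the rounding of }x^*_m(t,a).$$

Then $0\le x^*-q^*\le\Delta$, and both lie in $[0,H-h+1]$. They depend only on the game and the offsets.

Split the first $n_h$ visit numbers of $(h,s)$ into consecutive *epochs*, each ending at its $E$-th complete visit. By (1), there are at least $T+Sn_{h+1}$ full epochs. We regard labels as attached to visit numbers in advance, so the labels and the schedule determine the batches.

With probability at least $1-\delta$, all of the following hold.

1. Every $x^*$ is at distance more than $\tau$ from its grid.
2. In each full epoch, every label occurs at least $2b$ times among the first $4Qb$ complete visits.
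3. In each full batch, the mean of $r_{m,h}+V^*_{m,h+1}(s')$ is within $\tau$ of the mean of its conditional expectations.
4. Each accepted batch contains a visit whose conditional probability of leading to an open state was at most $\kappa$.

Indeed, each $x^*$ is independent of its own offset, so event 1 fails with probability at most $2HSQ\tau/\Delta=\delta/4$. Each of the other events has at most $HSQK$ instances. Their individual failure probabilities are at most $e^{-b/2}$ (Chernoff), $2e^{-2b\tau^2/H^2}$ (Azuma–Hoeffding) and $(1-\kappa)^b$, respectively. Each is at most $e^{-\lambda}$, so together they contribute at most $3\delta/8$.

Event 3 covers rejected batches too. The acceptance rule therefore causes no selection bias.

### C.2 Step Two: The Tables Stabilize

**Lemma 4.** *On these events, every pair that is closed after training holds its ideal tables. At such a pair, for each label $(t,m,a)$, playing $a\times p^{*t}_{-m}$ leads to a state still open after training with probability at most $\kappa$.*

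*Proof.* Induct downward on $h$ and fix a closed pair $(h,s)$. Call an epoch *clean* if none of its visits leads to an open state. Open pairs at step $h+1$ receive at most $Sn_{h+1}$ visits in total, so at least $T$ full epochs are clean.

We show by induction on $t$ that, from the end of the $t$-th clean epoch onward, rows $1,\dots,t$ of every agent's table are ideal. By the claim for $t-1$, which is vacuous for $t=1$, we have $p^t=p^{*t}$ from the start of that epoch onward.

Fix a label $(t,m,a)$. By event 2, it has at least $2b$ complete visits in the epoch, each at least $d$ visits before the epoch ends. So one of its batches lies inside the epoch and is processed by its end. This batch is accepted because the epoch is clean.

This batch, and every later accepted batch of the label, was sampled from $a\times p^{*t}_{-m}$. Its next states were closed, so their values equal $V^*$ by the induction on $h$. By event 3, its mean is within $\tau$ of $x^*_m(t,a)$. By event 1, the mean rounds to $q^*_m(t,a)$. This proves the claim for $t$.

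The second assertion follows from event 4 for the same batch, since the set of open states only shrinks. ∎

### C.3 Step Three: Proof of Theorem 2

Let $\pi^*$ be the output policy built from the ideal tables at all pairs. Hedge with gains in $[0,H]$ and the step size in (2) has average regret at most $H\sqrt{\ln A/(2T)}\le\Delta$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Using $q^*\le x^*\le q^*+\Delta$, backward induction gives

$$V^{\pi^*}_{m,h}\ge V^*_{m,h},\qquad V^{\dagger,\pi^*}_{m,h}\le V^*_{m,h}+2(H-h+1)\Delta.$$

So $\pi^*$ has gap at most $\epsilon/2$.

The pair $(1,s_1)$ is closed after training. By Lemma 4, the actual output agrees with $\pi^*$ until an open pair is reached. Conditioning at each step on $t$ and on the action of agent $m$ shows that this has probability at most $H\kappa$, whether or not $m$ deviates. Each of the two values in the gap therefore changes by at most $H^2\kappa=\epsilon/4$. ∎

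## Appendix D Proofs of the Lower Bounds

### D.1 A Secrecy Lemma

Both constructions draw independent *secrets* $Z_1,\dots,Z_R$, which affect the rewards but not the transitions or the schedule. The episodes are split into consecutive *windows* $I_1,\dots,I_R$. Each construction specifies when a joint action *opens* a secret.

**Lemma 5.** *Let $2^\ell\ge24KHR$, and suppose the following hold.*

- *(a) Every fixed joint action opens each $Z_j$ with probability at most $2^{-\ell}$.*
- *(b) An event $G$, determined by the training states, has probability at least $7/8$ however the actions are chosen.*
- *(c) For each $j$, there is a reward function $r^{(j)}$ determined by $Z_1,\dots,Z_{j-1}$ with this property: on $G$, in any episode of $I_j$ in which no action opens any of $Z_j,\dots,Z_R$, all rewards with finite delay agree with $r^{(j)}$.*

*Then with probability at least $3/4$, a central learner outputs a policy whose first joint action opens $Z_R$ with probability at most $1/2$.*

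*Proof.* Consider a simulated run that uses $r^{(j)}$ during $I_j$, with the same learner and transition randomness as the real run. Its history through $I_j$ is independent of $Z_j,\dots,Z_R$. By (a), the probability that for some $j$ an action in $I_j$ opens one of these secrets is at most $KHR\,2^{-\ell}$.

The simulated output is independent of $Z_R$. By (a) and Markov's inequality, it violates the conclusion with probability at most $2^{1-\ell}$. These two bad events have total probability at most $1/8$. If neither occurs and the simulated run satisfies $G$, then (c) shows, episode by episode, that the two runs coincide. ∎

It suffices to prove each theorem for random secrets, since averaging then yields a fixed game.

### D.2 Proof of Theorem 3

**STEP ONE: The schedule.** Exactly one agent loses its reward in each episode, and all other delays are zero. Put $k_0=0$. Suppose the first $k_{j-1}$ episodes are scheduled, and agent $g$ has lost $f_g$ rewards. Then

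$$\sum_{g\le L}(\rho_gk_{j-1}-f_g)=(\sigma-1)k_{j-1}.$$

Choose an agent $g_j$ whose term is at least $(\sigma-1)k_{j-1}/L$. It loses all rewards in the window

$$I_j=(k_{j-1},k_j],\qquad k_j=k_{j-1}+1+\lfloor(\sigma-1)k_{j-1}/L\rfloor.$$

Its loss count stays at most $\rho_{g_j}k_{j-1}+1$, so Assumption 1 holds.

We have $k_1=1$ and $k_j\ge(1+\frac{\sigma-1}L)k_{j-1}$. Let $R=\mathcal O(\log K)$ be the first index with $k_R\ge K$, and truncate $I_R$ at $K$.

**STEP TWO: The game.** Set

$$\ell=\lceil\log_2(24KR)\rceil,\qquad z=2\ell,\qquad N=8LR^2z,\qquad A=2zN.$$

Each secret $Z_j$ is a uniform $z$-subset of $[A]$. Agents $1,\dots,L$ are *hiders*, and $N$ further agents are *seekers*. Every agent chooses a location in $[A]$. Let $Y$ be the set of locations chosen by seekers.

The joint action opens $Z_j$ if $|Y\cap Z_j|\ge\ell$. Let $J$ be the index of the first unopened secret, with $J=\infty$ if there is none. Rewards are zero except as follows.

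- A seeker earns $1$ if its location contains a hider and no other seeker.
- If $J<\infty$, hider $g_J$ earns $1$ if its location lies in $Z_J\setminus Y$.

Condition (a) of Lemma 5 holds because $\binom z\ell(N/A)^\ell\le2^{-\ell}$. Take $G$ to be the sure event, and obtain $r^{(j)}$ by replacing $Z_j,\dots,Z_R$ with empty sets.

To check (c), take an episode of $I_j$ in which $Z_j$ is not opened. Both reward functions have the same $J\le j$. If $J<j$, they agree. If $J=j$, they can differ only for hider $g_j$, whose reward is lost.

So with probability at least $3/4$, the output satisfies $\Pr_\pi(J<\infty)\ge1/2$.

**STEP THREE: The gap.** Let such a policy have gap $\epsilon$. Put $U=\bigcup_jZ_j$, and let $q$ be the probability that some hider is in $U\setminus Y$.

The seekers together earn at most $L$, so one of them has value at most $L/N$. By choosing a uniform location in $U$, it would earn at least $q/(Rz)$. Hence

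$$q\le Rz\Big(\frac LN+\epsilon\Big)=\frac1{8R}+Rz\epsilon.$$

The values of the hiders sum to at most $q$. Let hider $g$ deviate by choosing a uniform $j\in[R]$ and then a uniform location in $Z_j$. This does not affect $Y$ or $J$. Since $|Z_J\setminus Y|\ge z/2$, it earns at least $\Pr_\pi(J<\infty,\ g_J=g)/(2R)$. Summing over the hiders gives

$$\frac1{4R}\le q+L\epsilon.$$

The two inequalities imply

$$\epsilon\ge\frac1{8R(L+Rz)}=\Omega(1/\log^3K).$$

Finally, $M=L+N=\mathcal O(\log^3K)$ and $A=\mathcal O(\log^4K)$. ∎

### D.3 Proof of Theorem 4

**STEP ONE: Parameters.** Set

$$\ell=\lceil\log_2(24H^2\gamma^{-H})\rceil,\qquad \zeta=\frac1{12H},\qquad N=\frac\ell\zeta,\qquad M=A=2N,$$

$$S=NA,\qquad \nu=\frac\zeta S,\qquad \mu=\Big\lfloor\frac\nu{2\gamma}\Big\rfloor.$$

Choose $c$ so that $P\ge32\nu^{-2}\ln(8HS)$ for all $H$ and $\gamma$. This also gives $P\ge\max\{S,8N\}$.

The hypothesis on $K$ implies $\gamma P\le1$. It follows that $\mu\ge\nu/(4\gamma)\ge1/(\gamma P)$ and $\nu\mu\ge8\ln(8HS)$. A learner can ignore extra episodes, so we may take $K=\mu^H\le\gamma^{-H}$.

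**STEP TWO: The game.** Each step $h$ has a uniform secret word $Z^h\in[A]^N$. A word *matches* $Z^h$ if they agree in at least $\ell$ positions.

There are two teams of $N$ agents, each agent with action set $[A]$. Let $y_h\in[A]^N$ be the actions of the first team at step $h$. Let $y_0$ be the actions of the second team at step $1$. Call step $h$ *active* if $h=H$ or $y_h$ matches $Z^{h+1}$.

The state space is $[N]\times[A]$. After step $h$, the next state is uniform with probability $\zeta$. Otherwise it is $(i,y_{h,i})$ for a uniform $i\in[N]$.

Each reward equals $1$ minus a penalty. Penalties occur only at active steps:

- At an active step $h\ge2$ in state $(i,a)$, agent $i$ of the first team pays $1$ if $a\ne Z^h_i$.
- If step $1$ is active, each agent $i$ of the second team pays $1/N$ if $y_{0,i}\ne Z^1_i$.

For Lemma 5, take $R=H$, $h_j=H+1-j$ and $Z_j=Z^{h_j}$. A joint action opens $Z^1$ if the second team's word matches it, and opens any other secret if the first team's word does. Condition (a) holds because $\binom N\ell A^{-\ell}\le2^{-\ell}$.

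**STEP THREE: The schedule.** Let $I_1=[1,\mu]$ and $I_j=(\mu^{j-1},\mu^j]$ for $j\ge2$. At every state of step $H$, the link loses the first $\mu$ visits. At every state of step $h_j$ with $j\ge2$, it loses the visits numbered

$$\nu\mu^{j-1}/2<n\le\mu^j.$$

All other delays are zero. Since $\gamma\mu\le1$ and $\gamma\mu^j\le\nu\mu^{j-1}/2$, at most $(1-\gamma)n+1$ of the first $n$ visits of any pair are lost. So Assumption 1 holds.

Let $G$ be the event that, for every $j\ge2$, each reachable pair at step $h_j$ has at least $\nu\mu^{j-1}/2$ visits before $I_j$. In every episode, each reachable pair is visited with conditional probability at least $\nu$. By binomial domination and the Chernoff bound,

$$\Pr(G^c)\le HSe^{-\nu\mu/8}\le1/8.$$

On $G$, all rewards of step $h_j$ are lost throughout $I_j$. If an episode opens none of $Z^1,\dots,Z^{h_j}$, the steps before $h_j$ are inactive and have reward $1$. Rewards after step $h_j$ depend only on $Z^{h_j+1},\dots,Z^H$. This verifies (c).

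So with probability at least $3/4$, the output satisfies $\Pr_\pi(y_0\text{ does not match }Z^1)\ge1/2$.

**STEP FOUR: The gap.** Let such a policy have gap $\epsilon$. Let $u_h$ be the probability that $y_{h-1}$ does not match $Z^h$, and put $u_{H+1}=0$. Then step $h$ is inactive with probability $u_{h+1}$. Let $c_h$ be the expected penalty at step $h$, summed over the agents.

A nonmatching word is wrong in at least a $1-\zeta$ fraction of its positions. For every $h$, including $h=1$, this gives

$$c_h\ge(1-\zeta)^2u_h-u_{h+1}\ge u_h-u_{h+1}-2\zeta.$$

Hence $\sum_hc_h\ge\frac12-2H\zeta$.

Agent $i$ of the first team can play $Z_i^{h+1}$ at each step $h<H$. It is then penalized only after a uniform transition into $\{i\}\times[A]$. Its expected total penalty is at most $H\zeta/N$, however the others react. Agent $i$ of the second team avoids all penalties by playing $Z^1_i$. Summing these $2N$ deviation inequalities gives $\sum_hc_h\le H\zeta+2N\epsilon$.

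Therefore $2N\epsilon\ge\frac12-3H\zeta=\frac14$, and $\epsilon\ge1/(8N)\ge1/P$. ∎
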